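# LOCAL INTERACTION AND THE GLOBAL GEOMETRY OF LONG-RUN CONVENTIONS

Claude

*Autonomous unpublished manuscript*

This paper studies noisy best response in symmetric supermodular games on a $d$-dimensional torus of $N$ players. The mutation rate $\varepsilon$ is small, and neighborhoods are symmetric with a large but fixed range. The *index* of an action is the largest dimension of a subspace of directions along which it invades all other actions. An action of index $m\ge1$ is reached on a cubic torus within $\varepsilon^{-O(N^{1-m/d})}$ periods, and once universally adopted it lasts $\varepsilon^{-\Omega(N^{m/d})}$ periods. It is the long-run equilibrium on large cubic tori if $m>d/2$. Yet every action of positive index is the long-run equilibrium on some arbitrarily large tori. For generic games, the long-run equilibrium is independent of the shape of the population if and only if waiting times are bounded. A single $4\times4$ game yields every rational waiting-time exponent in $(0,1)$, and displays shape dependence even on the nearest neighbor square lattice.

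KEYWORDS: Local interaction, supermodular games, stochastic stability, waiting times.

## 1. INTRODUCTION

AN EVOLUTIONARY THEORY OF CONVENTIONS must say which equilibrium prevails in the long run and how long the long run takes. Kandori, Mailath, and Rob (1993) and Young (1993) showed that myopia and rare mutations select the risk dominant equilibrium of a $2\times2$ coordination game. Ellison (1993) showed that the matching process governs the speed of selection. With uniform matching the wait is exponential in the population size $N$, and among neighbors on a circle it is bounded.

Ellison left two matters open. Beyond $2\times2$ games, he noted, the long-run outcome itself may depend on the matching rule. His simulations also suggested that the dimension of the lattice can matter for speed. This paper takes up both matters for games with strategic complementarities, and finds that they are closely connected.

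With many actions, the winner of a contest between conventions can depend on the orientation of the boundary between them. I assign to each action an index $m$, the largest dimension of a subspace in all of whose directions it wins. For symmetric neighborhoods of large fixed range and small mutation rates, three conclusions follow.

First, the index bounds waiting times. On a cubic torus of side $L$, the logarithm of the time needed to reach an action of index $m\ge 1$ is at most of order $L^{d-m}$. The logarithm of the time needed to leave it is at least of order $L^m$. For two actions whose indices add to $d$, these bounds match. Ellison's two cases are the ends of a scale on which every rational power of $N$ between them occurs.

Second, an action that wins in more than half of the dimensions is the long-run equilibrium on large cubic tori.

Third, the long-run equilibrium is not determined by the game and the matching rule. Every action of positive index is the long-run equilibrium on tori of suitable proportions. Two societies can look identical to each of their members out to any given distance and still settle on different conventions. For generic games this dependence on global shape is absent exactly when convergence is fast.

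Earlier results on fast convergence mostly concern two actions, a potential, or a dominance condition. Ellison (2000) treats $\frac12$-dominant equilibria on the square lattice. Young (1998) and Montanari and Saberi (2010) treat $2\times2$ games on networks under the logit rule of Blume (1993), and Hutchcroft, Rospuskova, and Tamuz (2026) treat pure coordination on amenable networks. Peski (2010) gives conditions for selection independent of the network. Oyama and Takahashi (2015) show that different actions of a supermodular game can be contagious in different networks. Here the local network is held fixed, and no potential or dominance condition is imposed.

Several tools are borrowed. The analogy between local interaction and incomplete information is due to Morris (1997). The one-dimensional contest in Section 3 is the global game selection problem of Frankel, Morris, and Pauzner (2003), in the form given by Basteck, Daniëls, and Heinemann (2013). That orientation-dependent boundary motion can stabilize two phases is known from Toom (1980) and from physical models such as that of Liu, Guo, and Evans (2007). Toom's contours give lifetimes exponential in $L$. The main technical work below raises this to $L^m$ and proves the complementary bound on arrival times, uniformly in $\varepsilon$.

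Section 2 sets out the model, and Section 3 defines the index and gives an example. Section 4 contains the theorems, and Section 5 applies them. The probabilistic estimates are proved in the Appendix.

## 2. THE MODEL

### 2.1. *Supermodular Games with Bounded Rationality*

A symmetric two-player game has actions $0,1,\dots,n$ and payoffs $g(a,b)$. It is supermodular: $g(a',b)-g(a,b)$ is nondecreasing in $b$ whenever $a'>a$. Write $\underline B(\mu)$ and $\overline B(\mu)$ for the lowest and highest best responses to a distribution $\mu$ of actions. Both are nondecreasing under first-order stochastic dominance. The sets $\{\underline B\ge j\}$ and $\{\overline B\le j\}$ are open.

The players are the $N$ points of a torus $\mathbb Z^d/\Lambda$, where $\Lambda$ is a sublattice of full rank. The torus is *rectangular* with sides $L_1,\dots,L_d$ if $\Lambda=\prod_i L_i\mathbb Z$, and *cubic* if the sides are equal. Its *width* is the length of the shortest nonzero vector of $\Lambda$.

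Player $x$ meets player $x+z$ with probability $\pi(z)$. Let $\mu_t(x)$ be the resulting distribution of his opponent's action in period $t$. In period $t+1$, each player independently *mutates* with probability $\varepsilon$ and then chooses an action uniformly at random. Otherwise he plays a best response to $\mu_t(x)$, with ties broken by a fixed rule. This Markov chain has a unique steady state.

### 2.2. *Local Matching Rules*

A *kernel* is a probability density $K$ on $\mathbb R^d$ with bounded support and $K(z)=K(-z)$. I consider matching rules $\pi^k$, $k=1,2,\dots$, such that for some integer $\rho\ge1$:

- $\pi^k$ is supported on $|z|\le\rho k$, and $\pi^k(z)\le\rho k^{-d}$;
- the law of $z/k$ under $\pi^k$ converges weakly to $K$.

Ellison's $2k$ neighbor rule is the case $d=1$ with $K$ uniform. Every bounded kernel yields such a family, by rounding $kZ$ to the lattice with $Z\sim K$. The range $k$ will be large, but it stays fixed as the population grows.

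## 3. MODEL DYNAMICS

Suppose that play depends only on $\theta\cdot x$, for a nonzero vector $\theta$. The relevant feature of the kernel is then the law $F_\theta$ of $\theta\cdot Z$. It belongs to the class $\mathcal F$ of atomless symmetric distributions on $\mathbb R$ with bounded support.

Fix $F\in\mathcal F$ and let $\xi\sim F$. A *front* is a nondecreasing, right-continuous map $\varphi:\mathbb R\to\{0,\dots,n\}$. Its thresholds are $z_j=\min\{x:\varphi(x)\ge j\}$ for $\varphi(-\infty)<j\le\varphi(\infty)$. Let $\mu_\varphi(x)$ be the law of $\varphi(x+\xi)$.

- An *upward front for $a$* runs from $0$ to $a$ and has $\underline B(\mu_\varphi(z_j))\ge j$ at each threshold.
- A *downward front for $a$* runs from $a$ to $n$ and has $\overline B(\mu_\varphi(z_j))\le j-1$ at each threshold.

Under best response, both kinds move so as to enlarge the region playing $a$. The constant $0$ is an upward front for $0$, and the constant $n$ is a downward front for $n$.

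Say that $F$ *selects* $a$ if $a$ has fronts of both kinds. By monotonicity, $(a,a)$ is then a strict equilibrium. Selection is unaffected by rescaling $F$. It survives small perturbations of $F$, since it rests on finitely many strict inequalities.

Let $\underline s(g,F)$ be the largest action with an upward front, and $\overline s(g,F)$ the smallest action with a downward front. Write $g_h(a,b)=g(a,b)+ha$. Call $g$ *generic* for a family $\mathcal G\subset\mathcal F$ if either all members of $\mathcal G$ select one action, or two members select different actions. The next lemma is a version of limit uniqueness in global games.

**LEMMA 1:** *(a) $\underline s(g,F)\le\overline s(g,F)$, so $F$ selects at most one action. (b) If $h<h'$, then $\overline s(g_h,F)\le\underline s(g_{h'},F)$. (c) For any $g$ and nonempty $\mathcal G$, the game $g_h$ is generic for all but at most $2n$ values of $h$.*

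PROOF: (a) Suppose $\varphi$ is an upward front for $a$ and $\psi$ is a downward front for $a'<a$, with thresholds $z_j$ and $y_j$. Translate $\varphi$ so that $z_j\ge y_j$ for $a'<j\le a$, with equality for some $j$. Then $\varphi\le\psi$, and for that $j$,
$$j\le\underline B(\mu_\varphi(z_j))\le\overline B(\mu_\psi(y_j))\le j-1,$$
a contradiction.

(b) Work in $g_{h''}$ with $h<h''<h'$. Identify a front from $0$ to $n$ with its threshold vector. Let $\mathcal Z$ consist of the vectors $z_1\le\dots\le z_n\le0$ such that, for each $j$, either $z_j=0$ or $\overline B(\mu_z(z_j))\ge j$. This set contains $0$ and is closed under coordinatewise minima. Hence some sequence $z^l$ in $\mathcal Z$ decreases to its infimum $z^*\in[-\infty,0]^n$. Let $a$ be the number of infinite coordinates of $z^*$.

For large $l$, the first $a$ thresholds of $z^l$ are negative and out of range of the others. They form a front from $0$ to $a$ with $\overline B\ge j$ at threshold $j$.

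The finite coordinates of $z^*$ form a front from $a$ to $n$, and I claim that $\underline B\le j-1$ at its threshold $j$. Otherwise openness gives $x<z_j^*$ and $l$ with $\underline B(\mu_{z^l}(x))\ge j$. Replacing $z_i^l$ by $\min(z_i^l,x)$ for all $i\le j$ gives a member of $\mathcal Z$, contradicting the definition of $z^*$.

Every best response in $g_h$ is at most every best response in $g_{h''}$, and likewise for $g_{h''}$ and $g_{h'}$. So $a$ has a downward front in $g_h$ and an upward front in $g_{h'}$.

(c) Put $u(h)=\min_{\mathcal G}\underline s(g_h,F)$ and $v(h)=\min_{\mathcal G}\overline s(g_h,F)$. Then $u(h)\le v(h)\le u(h')$ for $h<h'$, so $u=v$ except at $n$ points at most. When $u=v$, a minimizer of $\overline s$ selects $u$. Similarly, with at most $n$ exceptions, some member selects $\max_{\mathcal G}\overline s$. If these two actions coincide, every member selects that action. *Q.E.D.*

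Say that the direction $\theta$ selects $a$ if $F_\theta$ does.

**DEFINITION:** The *index* $m(a)$ is the largest dimension of a linear subspace of $\mathbb R^d$ all of whose nonzero vectors select $a$.

No direction selects two actions, so $m(a)+m(b)\le d$ for $a\ne b$.

Different directions can select different actions. Consider the following game, in which the entries are the row player's payoffs.

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| **0** | 0 | 0 | 0 | 0 |
| **1** | −4 | −4 | 11 | 11 |
| **2** | −8 | −8 | 7 | 22 |
| **3** | −16 | −7 | 8 | 23 |

ILLUSTRATION A

Let $q_j$ be the probability that the opponent plays at least $j$. The gains from moving from 0 to 1, from 1 to 2, and from 2 to 3 are
$$15q_2-4,\qquad 15q_3-4,\qquad 9q_1-8 .$$
Take thresholds $0,w,2w$, and put $p=\Pr(\xi\ge w)$ and $p'=\Pr(\xi\ge2w)$. At the three thresholds, $(q_1,q_2,q_3)$ equals
$$(\tfrac12,\,p,\,p'),\qquad(1-p,\,\tfrac12,\,p),\qquad(1-p',\,1-p,\,\tfrac12).$$
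If $p>4/15$ and $p'<1/9$, the first $j$ gains are positive at threshold $j$. If both inequalities are reversed, gains $j$ through 3 are negative there. Thus
$$p>\tfrac4{15},\ p'<\tfrac19\ \Rightarrow\ F\text{ selects }3;\qquad p<\tfrac4{15},\ p'>\tfrac19\ \Rightarrow\ F\text{ selects }0.\tag{1}$$

To see why the index matters, suppose $a$ wins in every direction spanned by the first $m$ coordinates. Consider a tube of players using $a$ that has bounded cross-section in those coordinates and wraps around the torus in the others. Its boundary faces only favorable directions, so it expands. Creating such a tube takes on the order of $L^{d-m}$ mutations. A population playing $a$ contains on the order of $L^m$ disjoint tubes, and any one of them can restore the convention. These numbers play the parts of Ellison's (2000) coradius and radius. The difficulty is that, for fixed $\varepsilon$, a long tube is constantly being damaged somewhere.

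## 4. LIMITS AND RATES OF CONVERGENCE

Fix $g$, the rules $\pi^k$, and a tolerance $\alpha\in(0,\frac12)$. **All results in this section carry the following quantifiers.** There are $\varepsilon_0\in(0,\frac18)$ and $k_0$ such that, for each $k\ge k_0$, there are positive constants $c,C,\lambda,L_0$ for which the conclusions hold for all $\varepsilon\le\varepsilon_0$ and all tori of the stated type with width at least $L_0$. Such tori are called *large*. The constants depend neither on $\varepsilon$ nor on the torus.

Say that $a$ *prevails* in a period if at least $(1-\alpha)N$ players choose it. Let $W(a,b)$ be the expected wait until $b$ prevails when everyone starts at $a$. Let $W(b)$ be the expected wait from the worst initial state.

Call $a$ the *long-run equilibrium* of a torus if, for every $\varepsilon\le\varepsilon_0$, each player chooses $a$ with steady-state probability at least $1-4\varepsilon$. This implies that unanimous play of $a$ is the unique stochastically stable state as $\varepsilon\to0$.

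The theorems rest on two propositions, proved in the Appendix.

**PROPOSITION 1:** *Suppose every nonzero vector in $\mathbb R^m\times\{0\}$ selects $a$, where $1\le m\le d$. Take a large rectangular torus whose longest side is $L_1$, and put $P=L_1\cdots L_m$ and $Q=N/P$.*

*(a) If everyone starts at $a$, then with probability at least $\frac12$ it prevails throughout the first $\varepsilon^{-cP}$ periods.*

*(b) $W(a)\le L_1\varepsilon^{-CQ}$.*

*(c) If $P\ge\lambda Q$, then $a$ is the long-run equilibrium.*

**PROPOSITION 2:** *If $m(a)=d$, then on every large torus $a$ is the long-run equilibrium and $W(a)\le\varepsilon^{-C}$.*

I begin with steady states.

**THEOREM 1:** *(a) If $m(a)>d/2$, then $a$ is the long-run equilibrium on every large cubic torus.*

*(b) If $m(a)\ge1$, then $a$ is the long-run equilibrium on some tori of arbitrarily large width. When $d=2$ these can be taken to be $\mathbb Z^2/L\Lambda_a$, for a fixed lattice $\Lambda_a$ and all large $L$.*

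PROOF: Let $U$ be an $m$-dimensional subspace whose nonzero vectors select $a$. The set of directions selecting $a$ is open, so by compactness all nearby subspaces have the same property. We may therefore take $U$ to be rational.

A basis of $U\cap\mathbb Z^d$ extends to a basis of $\mathbb Z^d$. Let $A$ be the unimodular matrix with these vectors as rows, and relabel player $x$ as $Ax$. The new matching rules satisfy the assumptions of Section 2.2, and every nonzero vector of $\mathbb R^m\times\{0\}$ now selects $a$. Cubic tori remain cubic, because $A(L\mathbb Z^d)=L\mathbb Z^d$.

For (a), take $m=m(a)$. Then $P/Q=L^{2m-d}\ge\lambda$ for large $L$, and Proposition 1(c) applies.

For (b), the case $d=1$ is Proposition 2. If $d\ge2$, take $m=1$. In the new coordinates, use the rectangular torus with $L_2=\dots=L_d=L$ and $L_1=\lceil\lambda\rceil L^{d-1}$. Proposition 1(c) applies again. *Q.E.D.*

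The next result concerns speed.

**THEOREM 2:** *Let $a\ne b$ and $m(a)\ge1$. On a large cubic torus,*
$$c\,N^{m(a)/d}\ \le\ \frac{\log W(a,b)}{\log(1/\varepsilon)}\ \le\ \frac{\log W(b)}{\log(1/\varepsilon)}\ \le\ C\,N^{1-m(b)/d}.$$
*The last inequality holds for every action $b$, with no assumption on $a$. If $m(a)+m(b)=d$, then*
$$W(a,b)=\varepsilon^{-\Theta(N^{m(a)/d})}.$$
*In the plane, the wait between any two distinct actions of positive index is $\varepsilon^{-\Theta(\sqrt N)}$.*

PROOF: Change coordinates as in the proof of Theorem 1, separately for $a$ and for $b$. Two actions cannot prevail at once, so Proposition 1(a) gives the lower bound.

If $1\le m(b)<d$, Proposition 1(b) gives the upper bound, after absorbing the factor $L$ into the constant. If $m(b)=d$, use Proposition 2. If $m(b)=0$, note that everyone mutates to $b$ in a given period with probability $(\varepsilon/(n+1))^N$.

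In the plane, two distinct actions of positive index both have index one. *Q.E.D.*

Together, these results tie the robustness of the limit to the rate at which it is approached.

**THEOREM 3:** *Let $g$ be generic for $\{F_\theta:\theta\ne0\}$, and fix $\varepsilon\le\varepsilon_0$. The following are equivalent.*

*(i) One action is the long-run equilibrium on all tori of sufficiently large width.*

*(ii) For some action $b$, $W(b)$ remains bounded on cubic tori as $N\to\infty$.*

*(iii) All directions select the same action.*

*When they fail, $W(b)\ge\varepsilon^{-cN^{1/d}}$ on large cubic tori for every action $b$.*

PROOF: By Proposition 2, (iii) implies (i) and (ii). If (iii) fails, genericity gives two actions of positive index. Theorem 1(b) then rules out (i). Any $b$ differs from one of these two actions, so Theorem 2 gives the lower bound and rules out (ii). *Q.E.D.*

REMARKS: 1. Uniform mutation is inessential. A mutant's choice may depend on the state, provided each player mutates to each action with probability at least $\varepsilon^\kappa$, for a fixed $\kappa>1$. One can then reserve independent events of probability $\varepsilon^\kappa$ on which a player mutates to a prescribed action, which is all the Appendix needs. The constants depend on $\kappa$.

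2. Some cases remain open. For $d\ge3$, two positive indices may add to less than $d$, and Theorem 2 then leaves a gap. The results also do not identify the long-run equilibrium on a cubic torus when no index exceeds $d/2$.

## 5. APPLICATIONS

### 5.1. *Matching Rules*

**COROLLARY 1:** *For the game in Illustration A and any $1\le j<d$, there is a kernel with $m(3)=j$ and $m(0)=d-j$. With the quantifiers of Section 4, on cubic tori*
$$W(3,0)=\varepsilon^{-\Theta(N^{j/d})},\qquad W(0,3)=\varepsilon^{-\Theta(N^{1-j/d})}.$$

PROOF: Let $Z=(X,Y)$ have independent components. Let $X\in\mathbb R^j$ be standard normal, conditioned to lie in a large centered ball. For a standard normal variable and $w=0.62$, we have $p\approx0.2676>4/15$ and $p'\approx0.1075<1/9$. By (1), every direction in $\mathbb R^j\times\{0\}$ selects 3.

Let $Y\in\mathbb R^{d-j}$ be an equal mixture of the uniform distributions on a very small and a very large centered ball. For a unit direction and $w=1$, both $p$ and $p'$ are close to $1/4$. So every direction in $\{0\}\times\mathbb R^{d-j}$ selects 0.

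The indices add to at most $d$, so they are as claimed. Theorem 2 gives the waiting times. *Q.E.D.*

In this game, large neighborhoods are not needed. The planar lattices of Ellison's simulations already show both effects.

**COROLLARY 2:** *Consider the game in Illustration A, with $\varepsilon$ sufficiently small.*

*(a) On the two neighbor circle, $W(3)$ is bounded in $N$.*

*(b) On large square tori with the four or eight nearest neighbors, $W(0,3)$ and $W(3,0)$ are both $\varepsilon^{-\Theta(\sqrt N)}$.*

*(c) For each of these two planar rules, there are tori of arbitrarily large width on which 0 is uniquely stochastically stable, and others on which 3 is.*

PROOF: Table I gives fronts satisfying the inequalities in (1), where $\xi=\theta\cdot z$ for a random neighbor $z$.

TABLE I

| Neighbors | $\theta$ | Values of $\xi$ | $w$ | $p$ | $p'$ | Winner |
|---|---|---|---|---|---|---|
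| 2 | $1$ | $\pm1$ | 2/3 | 1/2 | 0 | 3 |
| 4 | $(1,1)$ | $\pm1,\pm1$ | 2/3 | 1/2 | 0 | 3 |
| 4 | $(3,1)$ | $\pm1,\pm3$ | 5/4 | 1/4 | 1/4 | 0 |
| 8 | $(5,1)$ | $\pm1,\pm4,\pm5,\pm6$ | 7/2 | 3/8 | 0 | 3 |
| 8 | $(2,1)$ | $\pm1,\pm1,\pm2,\pm3$ | 5/4 | 1/4 | 1/8 | 0 |

Make $\theta\cdot x$ the first coordinate by a unimodular change, and follow the Appendix with $m=k=1$. The assumptions of atomless $F$ and large $k$ enter there in only two places.

The first is Lemma 2. Here the law of $\theta\cdot z$ needs no approximation. Moreover $\mu_\varphi$ is constant near each threshold, since none of $0,\pm w,\pm2w$ is an atom. So (A1) and the lemma hold.

The second is (A2). A fault now requires a mutation among boundedly many players and periods, so it has probability $O(\varepsilon)$. Hence (A2) holds with $\varepsilon^{c_0}$ in place of $\varepsilon$, for some $c_0\in(0,1)$ and all small $\varepsilon$. The remaining steps are unchanged apart from constants, and the steady-state bound becomes $1-4\varepsilon^{c_0}$. *Q.E.D.*

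### 5.2. *Games*

Which games behave as Ellison's does for every kernel? If $x$ is read as a signal and $x+\xi$ as the opponent's signal, fronts are the threshold strategies of a global game. Accordingly, call $g$ *noise independent* if all $F\in\mathcal F$ select the same action. Only symmetric noise distributions enter this definition.

**COROLLARY 3:** *Let $g$ be generic for $\mathcal F$. If $g$ is noise independent, conditions (i)–(iii) of Theorem 3 hold for every kernel in every dimension. Otherwise they all fail for some planar kernel.*

PROOF: The first claim is immediate. For the second, take $F_1$ and $F_2$ selecting different actions. Smooth them slightly, so that they have bounded densities and the same selections. The product density is a kernel whose two axes select different actions. *Q.E.D.*

With at most three actions, a front has at most two thresholds. Its conditions then involve $F$ only through $\Pr(\xi\ge z_2-z_1)$, which ranges over $[0,\frac12]$ for every $F\in\mathcal F$. Generic games of this size are therefore noise independent, as Basteck and Daniëls (2011) showed for global games. With large neighborhoods and generic payoffs, four is thus the least number of actions at which global shape can matter.

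## 6. CONCLUSION

In generic supermodular games with large symmetric neighborhoods and small noise, local interaction leads to one of two situations. If one action wins in every direction, it takes over in bounded time whatever the shape of the population. If directions disagree, several conventions each last for a time exponential in a power of $N$, and the shape of the torus can decide among them.

Ellison argued that a slowly approached limit is a poor prediction because nobody will wait for it. The results here give a second reason for caution. When convergence is slow, the limit also depends on features of society that lie far outside any player's neighborhood.

## APPENDIX

Assume that every nonzero vector of $U=\mathbb R^m\times\{0\}$ selects $a$. Write $x=(x',x'')$ with $x'\in\mathbb Z^m$, and view states as periodic configurations on $\mathbb Z^d$.

A player is *committed* in period $t$ if $a$ is his unique best response to $\mu_t(x)$. He is *disturbed* in period $t$ if that period's mutants have total weight above $\gamma$ in his matching distribution. The constant $\gamma$ is chosen in the next lemma.

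### *Step 1: Tubes Grow*

The passage from half-spaces to round sets follows a standard idea; see Weinberger (1982).

**LEMMA 2:** *There are $\gamma>0$ and integers $T$ and $r,R\ge2d+\rho$ such that the following holds for all large $k$ and all $o\in\mathbb Z^d$. Suppose every $y$ with $|y'-o'|\le rk$ and $|y''-o''|\le Rk$ is committed in period $t$. Suppose also that nobody within $Rk$ of $o$ is disturbed in periods $t+1,\dots,t+T$. Then every $x$ with $|x'-o'|\le(r+2d)k$ and $|x''-o''|\le2dk$ is committed in period $t+T$.*

PROOF: For a unit vector $\theta\in U$, take an upward front $\varphi$ for $a$, translated so that its thresholds are at least 3. The sets $\{\underline B\ge j\}$ are open and increasing, and $\mu_\varphi$ is continuous at the thresholds. So for small $\gamma$ and all $u\in\mathbb R$,
$$\mu(\{j,\dots,n\})\ge\mu_\varphi(u)(\{j,\dots,n\})-2\gamma\ \text{ for all }j\quad\Longrightarrow\quad\underline B(\mu)\ge\varphi(u+\gamma).\tag{A1}$$
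The same front works with $\gamma/2$ for nearby directions. By compactness, finitely many fronts and one $\gamma$ serve all unit vectors of $U$. For large $k$, the distribution function of $\theta\cdot z/k$ under $\pi^k$ is within $\gamma$ of that of $F_\theta$, uniformly in $\theta$. This follows from weak convergence, compactness of the sphere, and continuity of each $F_\theta$.

Choose an integer $T_0\ge2d$ such that $T_0\gamma$ exceeds all the thresholds, and put $R_0=\rho T_0$. Suppose every $y$ with
$$|y-x|\le R_0k,\qquad\theta\cdot(y-x)\ge3k$$
is committed in period $t$. Suppose nobody within $R_0k$ of $x$ is disturbed during the next $T_0$ periods. Induction on $s\le T_0$ gives
$$\underline B(\mu_{t+s}(y))\ge\varphi\big(\theta\cdot(y-x)/k+s\gamma\big)\quad\text{for }|y-x|\le\rho(T_0-s)k.$$
Indeed, mutants and discretization each lower a tail probability by at most $\gamma$, so (A1) supplies the inductive step. Thus $\underline B(\mu_{t+T_0}(x))\ge a$. The same argument with a downward front in direction $-\theta$, and constants chosen to serve both cases, gives $\overline B\le a$. So $x$ is committed in period $t+T_0$.

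Now measure distances from $o$ in units of $k$, and put $r=R_0^2+R_0$. If $|x'|\le R_0^2$, all the required players $y$ have $|y'|\le r$. If $|x'|>R_0^2$, choose $\theta=(-x'/|x'|,0)$. The required players then satisfy
$$|y'|^2\le|x'|^2-6|x'|+R_0^2\le(|x'|-2)^2 .$$
So in $T_0$ periods a committed tube of radius at least $r$ gains 2 in radius, and loses at most $R_0$ in the remaining coordinates. Repeat this $d$ times, taking $T=dT_0$ and $R=r+4d+(d+1)R_0$. *Q.E.D.*

### *Step 2: Sites and Walks*

Cut side $j$ of the rectangular torus into $\lfloor L_j/k\rfloor$ intervals with lengths in $[k,2k)$. Products of these intervals are *cells*. Index a cell by $(i,u,y)\in\mathbb Z_J\times\mathbb U\times\mathbb Y$. Here $J=\lfloor L_1/k\rfloor$, the index $u$ covers coordinates $2,\dots,m$, and $y$ covers the rest. Either of $\mathbb U$ and $\mathbb Y$ may be a single point. Up to factors depending on $k$, $J|\mathbb U|$ equals $P$ and $|\mathbb Y|$ equals $Q$. Also $N\le(2kJ)^d$.

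*Round* $s$ consists of periods $(s-1)T+1,\dots,sT$. A *site* is a cell together with a round. Let $o$ be the lower corner of the cell.

- The site is *good* if, in period $sT$, every $x$ with $|x'-o'|\le rk$ and with $x''$ in the cell's intervals is committed. Otherwise it is *bad*. At a good site, everyone in the cell is committed.
- The site is *faulty* if someone within $2Rk$ of $o$ is disturbed during the round.

Lemma 2 has the following consequence.

**(∗)** *If a site is bad and not faulty, then for each $e\in\{-1,0,1\}^m$ there is a bad site in the preceding round whose first $m$ indices differ from its own by exactly $e$, and whose other indices differ by at most $R$.*

Faultiness depends only on which players within $3Rk$ of $o$ mutate during the round, and it is increasing in these indicators. Sites in different rounds, or with some index differing by more than $6R$, use disjoint indicators.

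A *walk* is a sequence of sites in which each step changes the round by at most 1, the index $i$ by at most 2, and every other index by at most $2R$. Its *length* $l$ is its number of terms. It is *dense* if it includes at least $l/6$ distinct faulty sites.

Put $\Delta=3(12R+1)^d$. At most $\Delta^l$ walks of length $l$ start at a given site, and any $f$ distinct sites include $f/\Delta$ with independent faults. By Chernoff's bound, a player is disturbed with probability at most $(e\varepsilon/\gamma)^{\gamma k^d/\rho}$. So for $\varepsilon\le(\gamma/e)^2$, a site is faulty with probability at most
$$p_k=T(4Rk+1)^d\,\varepsilon^{\gamma k^d/(2\rho)}.$$
For large $k$, uniformly in such $\varepsilon$,
$$\Pr(\text{a given site starts a dense walk of length }l)\le\big(2\Delta\,p_k^{1/(6\Delta)}\big)^l\le\varepsilon^l.\tag{A2}$$

### *Step 3: Channels*

Put $M=\lfloor J/4\rfloor$, and call a walk *short* if $l<M$. Given a sequence $(u_s)$ in $\mathbb U$ whose indices change by at most one per round, the sites $(i,u_s,y)$ of round $s$ form a *channel*. A channel is *clear* if it contains no dense walk with length between $M$ and $2M$.

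The next lemma shows that a clear channel preserves $a$ whatever happens outside it. The walk in its proof is a two-direction case of Toom's contour, built by the induction of Berman and Simon (1988) and Gács (1995).

**LEMMA 3:** *Take a channel over rounds $0,\dots,S$ that is clear when faults in round 0 are ignored. Suppose one of the following holds.*

*(A) All its sites in round 0 are good.*

*(B) $S\ge4J$, and its round 0 sites with $|i|\le3$ are good. Moreover, no short dense walk in the channel, of any length $l$, starts at a round 0 site with $|i|\le2l$.*

*Then each bad site of the channel in round $S$ starts a short dense walk in the channel.*

PROOF: Unroll the first coordinate, so that $i\in\mathbb Z$. On a walk of length at most $2M$, distinct sites remain distinct on the torus. A dense walk of length at least $M$ can be cut into pieces with lengths between $M$ and $2M$, and one piece must be dense. Hence every dense walk in the unrolled channel is short.

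Call a bad site *terminal* if it is faulty or lies in round 0. By (∗), every other bad site $v$ has bad parents $v^-$ and $v^+$ in the channel, one round earlier, with first indices $i-1$ and $i+1$. Fix such parents. Let $G_s$ be the graph on the bad sites of rounds at most $s$ that joins each nonterminal site to its parents.

*Claim.* If sites $v,w$ of round $s$ lie in one component of $G_s$, there is a walk from $v$ to $w$ in that component which splits into consecutive *runs* with these properties. Within a run, $i$ falls by one at each step. Each run contains exactly one terminal site. Different runs contain different terminal sites.

Use induction on $s$. A terminal site of round $s$ is isolated in $G_s$. So if $v$ or $w$ is terminal, then $v=w$ and the one-site walk works. This covers $s=0$.

Otherwise $v^-$ and $w^+$ are connected in $G_s$. There are then distinct components $\Gamma_1,\dots,\Gamma_h$ of $G_{s-1}$, with round $s-1$ sites $v_j,w_j\in\Gamma_j$, such that $v_1=v^-$, $w_h=w^+$, and $w_j,v_{j+1}$ are the two parents of a common site. Concatenate the walks from $v_j$ to $w_j$. Add $v$ at the start of the first run and $w$ at the end of the last. The terminals are distinct because the components are disjoint. This proves the claim.

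Each step between runs raises $i$ by at most 2. A piece of the walk that has length $l$ and meets $j$ runs therefore satisfies
$$\text{net change in }i\ \le\ -(l-j)+2(j-1)\ \le\ 3j-l.\tag{A3}$$

Apply the claim with $w=v$, where $v$ is a bad site of round $S$, represented with $|i|\le J/2$. If the walk avoids round 0, all its terminals are faulty. By (A3) there are at least $l/3$ of them, so the walk is dense and hence short. This settles case (A).

In case (B), suppose the walk visits round 0. Each visit is on the left ($i\le-4$) or on the right ($i\ge4$). Choose a piece of the walk as follows.

- If the first visit is on the right, take the piece from the start to that visit.
- If the last visit is on the left, take the piece from that visit to the end.
- Otherwise, take a piece joining consecutive visits, from left to right.

In the first two cases $l\ge4J$, and the net change in $i$ is at least $-J/2$. In the third it is at least 8. In every case it is at least $6-l/2$, so (A3) gives $j-2\ge l/6$. The $j-2$ interior runs of the piece avoid round 0, so their terminals are faulty and the piece is dense.

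The first two cases are impossible, because the piece is not short. In the third, the piece is short and starts at $|i|\le2l$, contradicting (B). So the walk avoids round 0. *Q.E.D.*

### *Step 4: Many Channels*

A single channel fails after a time exponential in $J$. The larger exponent $P$ comes from letting surviving channels replace failed ones.

Put $\eta=\alpha/(6\cdot2^d)$. Group the rounds into *epochs* of $4J$ rounds. For an epoch that begins after round $s_0$, define the *route* from $u$ with shift $z\in\mathbb U$ as a channel over rounds $s_0-J,\dots,s_0+4J$. It stays at $u$ until round $s_0$, moves to $u+z$ during the next $J$ rounds by steps depending only on $z$, and then stays there.

Routes in successive epochs can be chained when one starts where the preceding one ends. Any walk of length at most $2M$ in such a chain lies within a single route.

A route is *blocked* if it is not clear, or if in some round more than a fraction $\eta$ of its sites start short dense walks within it. I claim that for small $\varepsilon_0$ and large $J$,
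$$\Pr(\text{a given route is blocked})\le\varepsilon^{c_1J}.\tag{A4}$$

By (A2), the route fails to be clear with probability at most $12JN\varepsilon^M$. In the other case, some line of $J$ sites in the $i$ direction has more than $\eta J$ sites that start dense walks. The event that site $i$ starts one of length $l_i$ depends only on an arc of at most $13Rl_i$ first indices centered at $i$.

Choose disjoint arcs greedily, longest first. Their triples cover all these sites, so the chosen lengths sum to at least $\eta J/(39R)$. The chosen events are independent. Set $l_i=0$ for unchosen sites and sum (A2) over all vectors $(l_i)$. This gives the bound
$$(2\varepsilon)^{\eta J/(39R)}\sum_{(l_i)}2^{-\sum_il_i}=(2\varepsilon)^{\eta J/(39R)}\,2^J .$$
The number of lines and rounds is polynomial in $J$, so (A4) follows.

Call an epoch *crowded* if, for some shift, more than a fraction $\eta$ of the routes with that shift are blocked. Routes with a common shift are translates of one another. They use disjoint indicators when their starting points differ by more than $6R$ in some index. Hence, for large $J$,
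$$\Pr(\text{a given epoch is crowded})\le|\mathbb U|\,2^{|\mathbb U|}\,\varepsilon^{c_1J\eta|\mathbb U|/\Delta}\le\varepsilon^{c_2P}.\tag{A5}$$

Suppose that at the start of some epoch all points of $\mathbb U$ are declared *alive*. At the end of each epoch, let a point be alive if an unblocked route leads to it from a point that was alive at the start.

Let $D$ be the set of dead points at the start of an epoch, and $f=|D|/|\mathbb U|$. Averaging over shifts gives a $z$ with $|D\cap(D+z)|\le f^2|\mathbb U|$. If the epoch is not crowded, routes with shifts $0$ and $z$ leave a dead fraction of at most $f^2+2\eta$. Since $\eta\le1/9$, induction gives:

**(∗∗)** *As long as no epoch is crowded, the dead fraction is at most $3\eta$.*

### *Proof of Proposition 1*

(a) Start with everyone playing $a$. All round 0 sites are good, because $(a,a)$ is a strict equilibrium. Declare all of $\mathbb U$ alive.

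Suppose no epoch up to and including the current one is crowded. By (∗∗), all but a fraction $4\eta$ of the points $u$ begin the epoch alive and have an unblocked route with shift 0. For such $u$, Lemma 3(A) shows that in each round of the epoch at most a fraction $\eta$ of the sites with index $u$ are bad.

So at most a fraction $5\eta$ of all cells are bad. Cell sizes differ by a factor of at most $2^d$, so at most $5\cdot2^d\eta N$ players are uncommitted at the end of each round. Action $a$ then prevails in the next period unless more than $\eta N$ players mutate. That has probability at most $2^N\varepsilon^{\eta N}\le\varepsilon^{\eta N/2}$.

To cover every period, repeat the argument for each of the $T$ possible alignments of the rounds. Treat the population as having played $a$ without mutation before period 0. A union bound using (A5) and $N\ge P$ now proves (a), for small $c$.

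(b) From any state, consider an epoch and call the preceding round 0. Ignore faults in rounds up to 0. The epoch is a *success* if three events occur.

1. In the last period of round 0, everyone within $\rho k$ of the regions that define goodness of the sites $(i,0,y)$, for $|i|\le3$ and $y\in\mathbb Y$, mutates to $a$.
2. For no $l<M$ does a dense walk of length $l$ start at a round 0 site $(i,0,y)$ with $|i|\le2l$.
3. No route of the epoch is blocked.

The first event involves $O(Q)$ players and is independent of the other two. The last two are intersections of decreasing events in independent mutation indicators. Such events are positively correlated (Harris (1960)). By (A2) and (A4), their joint probability is at least
$$\big(1-|\mathbb U|^2\varepsilon^{c_1J}\big)\prod_{l\ge1}(1-\varepsilon^l)^{(4l+1)|\mathbb Y|}\ \ge\ 2^{-|\mathbb Y|-1}.$$
A success therefore has probability at least $\varepsilon^{C_1Q}$, whatever the past.

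After a success, Lemma 3(B) applies to the route from $0$ to each $u$. So at most a fraction $\eta$ of the cells are bad in the epoch's final round, and $a$ prevails in the next period with probability at least $\frac12$. Each attempt takes $4JT+2$ periods, which proves (b).

(c) Start the process in its steady state, and run it for $E=\lfloor\varepsilon^{-c_2P/2}\rfloor$ epochs. Successes in alternate epochs are independent. The probability that some epoch is crowded, or that no epoch before the last is a success, or that some route in the last epoch is blocked, is at most
$$\varepsilon^{c_2P/2}+\exp\!\big(-\varepsilon^{C_1Q}E/3\big)+|\mathbb U|^2\varepsilon^{c_1J}.$$
Take $\lambda=4C_1/c_2$. For $P\ge\lambda Q$ and large $J$, this is at most $\varepsilon$.

Outside this event, declare all of $\mathbb U$ alive at the end of a successful epoch before the last. By (∗∗), some point is alive at the start of the last epoch, so every point is alive at its end. Every final site therefore lies on a clear channel that begins at $u=0$ in the successful epoch.

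By Lemma 3(B), a given final site is then bad only if it starts a dense walk. By (A2), that has probability at most $2\varepsilon$. Allowing for his own mutation, a given player chooses $a$ in the next period with probability at least $1-4\varepsilon$. The process is stationary, so (c) follows. *Q.E.D.*

### *Proof of Proposition 2*

Now $m=d$, so the tubes of Lemma 2 are balls. Fix a player $o$ and a large constant $J$, and put $M=\lfloor J/4\rfloor$. For $i\in\mathbb Z_J$, let $o_i=o+|i|ke_1$, where $|i|$ is the cyclic distance from 0 and $e_1$ is the first unit vector.

Define good and faulty sites $(i,s)$ as in Step 2, with $o_i$ in place of the corner. Consecutive centers are at most $k$ apart, so (∗) holds for the displacements $\pm1$ in $i$. On any torus whose width is large compared with $(J+R)k$, a site shares mutation indicators with at most $\Delta$ sites. So (A2) holds, and Lemma 3 applies to this single channel.

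Run the process for $S=\lceil\varepsilon^{-M/2}\rceil$ rounds from any state. The channel fails to be clear with probability at most $2J(S+1)\varepsilon^M$.

Events 1 and 2 in the definition of a success have joint probability at least $\varepsilon^{C_1}$, where $C_1$ does not depend on $J$. There are at least $S/(8J)-1$ independent attempts that begin at least $4J$ rounds before the end. For a sufficiently large fixed $J$ and all $\varepsilon\le\varepsilon_0$, it follows that with probability at least $1-\varepsilon$ the channel is clear and some attempt succeeds.

By Lemma 3(B) and (A2), player $o$ therefore chooses $a$ in period $ST+1$ with probability at least $1-4\varepsilon$, whatever the initial state. Starting from the steady state shows that $a$ is the long-run equilibrium. If $\varepsilon\le\alpha/8$, Markov's inequality shows that $a$ prevails in that period with probability at least $\frac12$. Hence $W(a)\le2(ST+1)\le\varepsilon^{-C}$. *Q.E.D.*
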